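# Minimax rates for simulation optimization of conditional value-at-risk with heavy-tailed outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how heavy the tail of a simulation output can be before it slows the black-box minimization of conditional value-at-risk (CVaR). The objective is strongly convex, and the output density is bounded below near the value-at-risk. The tail probability at level $y$ is at most $G(y)$, and its first three derivatives in the decision variable are bounded by an integrable function $M(y)$. We propose a two-time-scale algorithm whose perturbation size depends on a randomly drawn output level. After $n$ simulation runs, its mean absolute error is of order at most

$$\int_0^\infty M^{1/3}\min\{G/n,\,M^2,\,G^2\}^{1/3}\,dy .$$

Under mild conditions on $G$, $M$ and the constants of the model class, no method based on independent runs has a better worst-case order. The classical rate $n^{-1/3}$ is then attainable if and only if $\int(GM)^{1/3}dy<\infty$. When $G$ and $M$ both decay like $y^{-a}$, as in scale families, the condition is $a>3/2$, so the variance may be infinite. For Cauchy-type envelopes CVaR may be infinite, but its differences are well defined and the minimax error has order $n^{-1/3}\log n$.

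**Keywords:** Simulation optimization; conditional value-at-risk; heavy tails; stochastic approximation; minimax rate

## 1. Introduction

Conditional value-at-risk (CVaR) is the mean of a loss beyond one of its upper quantiles (Rockafellar and Uryasev, 2000). It is chosen as an objective when rare large losses matter, as in insurance, operational risk and network design. In such applications the tail of the loss is often polynomial, and the variance need not exist.

When the loss comes from a simulation model, the CVaR gradient can be estimated by pathwise or likelihood ratio methods (Hong and Liu, 2009; Tamar *et al.*, 2015; Glynn *et al.*, 2021), provided that the model can be inspected. Hu *et al.* (2025) treat the black-box case. They write the gradient as an integral of distribution sensitivities over output levels, estimate it by simultaneous perturbation (SP; Spall, 1992), and couple the search with a quantile recursion. Their algorithm, SPCO, has a mean absolute error (MAE) of $O(n^{-2/7})$ after $n$ runs on strongly convex problems. Cao *et al.* (2026) cover a family of distortion risk measures, with a rate arbitrarily close to $n^{-1/4}$. The benchmark is $n^{-1/3}$, the optimal rate for locating the minimizer of a three times differentiable mean under light-tailed noise (Chen, 1988; Polyak and Tsybakov, 1990; see Akhavan *et al.*, 2020, and Zhang *et al.*, 2026, for refinements).

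The analysis of SPCO needs a bounded second moment, and the Cauchy test problem of Hu *et al.* (2025) is truncated so that its CVaR exists. Yet their gradient formula involves only the *sensitivity* of the tail, and it converges for the untruncated Cauchy problem. What, then, does a heavy tail cost when the output distribution is smooth in the decision variable?

Existing work on heavy tails addresses other settings. Holland and Haress (2020) and Mulumudi *et al.* (2026) study CVaR learning under moment conditions, with a known loss function. Kornilov *et al.* (2023) and El Bakkali *et al.* (2026) minimize a mean by clipped finite differences, using regular sample paths and shared randomness. We assume nothing about sample paths.

Our starting point is that the levels in the gradient integral need not share one perturbation size. A high level is rarely exceeded, so its contribution is noisy, but it also has little curvature and tolerates a large perturbation. We therefore draw a level first and choose the perturbation to suit it. The resulting algorithm, level-dependent SPCO (LSPCO), still uses three runs per iteration. For strongly convex problems satisfying the envelope and density assumptions of Section 2, we prove the following.

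1. LSPCO attains the rate in the abstract (Theorem 4.3). Under a regularity condition met by all power-law envelopes, and for sufficiently small curvature and density constants, this rate is minimax, including logarithmic factors (Theorem 4.4).
2. For tails of scale type, the same rate is attained with no knowledge of the tail. The usual perturbation size $k^{-1/6}$ is used with $k$ replaced by a count of past exceedances of the level (Theorem 4.6).
3. For power-law envelopes with infinite variance and $M=O(G)$, large perturbations are unavoidable. We determine how far from the optimum a method must sample to reach a given rate (Theorem 5.2).

Several ingredients are borrowed. The gradient formula is from Hu *et al.* (2025), and the quantile recursion is from Hu *et al.* (2022). Random thresholds are used in one-bit mean estimation (Lau and Scarlett, 2026; Luong *et al.*, 2026), and sampling one level with an inverse probability weight is familiar from Rhee and Glynn (2015). We know of no earlier use of a level-dependent perturbation size in this problem.

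Section 2 states the problem, and Section 3 introduces the estimator and the algorithm. Section 4 contains the upper and lower bounds. Section 5 specializes to power-law tails, and Section 6 concludes.

## 2. Problem setting

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. The simulator can be run at any $\theta$ in $\Theta^+=\Theta+[-1,1]^d$; any positive margin takes this form after rescaling. It returns $Y_\theta$, which has a continuous distribution function $F(\cdot;\theta)$. Write $\bar F=1-F$, fix $\varphi\in(0,1)$, and let $q(\theta)$ be the $\varphi$-quantile of $Y_\theta$.

The *envelopes* are nonincreasing functions $G:[0,\infty)\to(0,1]$ and $M:[0,\infty)\to(0,\infty)$, with $G=1$ on $[0,1]$ and $\int M<\infty$. Put $m=\min\{G,M\}$. Integrals without limits are over $y\in[0,\infty)$, gradients are taken in $\theta$, and derivatives are measured in operator norm.

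**Assumptions:**

**A1:** *$\bar F(y;\theta)\le G(y)$ for all $y\ge0$ and $\theta\in\Theta^+$.*

**A2:** *For each $y\ge 0$, $F(y;\cdot)$ is three times continuously differentiable on $\Theta^+$, and $\|\nabla^iF(y;\theta)\|\le M(y)$ for $i=1,2,3$.*

**A3:** *For each $\theta\in\Theta$, $q(\theta)\in(0,1)$ and $F(\cdot;\theta)$ has a density of at least $\epsilon>0$ on $[0,1]$.*

A1 implies no moment condition. A2 is a pointwise counterpart of the integrated derivative bounds in Hu *et al.* (2025). A3 says that an interval containing the quantiles is known, with output units chosen to make it $[0,1]$.

Because CVaR may be infinite, we subtract its value at a fixed $\theta^\circ\in\Theta$, as is done in M-estimation (Huber, 1967):

$$\Phi(\theta)=\lim_{T\to\infty}\big[\mathrm{CVaR}_\varphi(\min\{Y_\theta,T\})-\mathrm{CVaR}_\varphi(\min\{Y_{\theta^\circ},T\})\big].\tag{1}$$

Lemma 3.1 shows that the limit exists. If CVaR is finite, $\Phi$ differs from it by a constant.

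**A4:** *$\Phi$ is $\mu$-strongly convex on $\Theta$.*

The minimizer $\theta^*$ of $\Phi$ over $\Theta$ may lie on the boundary. Let $\mathcal C$ be the class of models satisfying A1–A4 for given $G,M,\epsilon,\mu$.

A *procedure* with budget $n$ chooses points $x_1,\dots,x_n\in\Theta^+$ sequentially, possibly at random. At each $x_t$ it observes a fresh independent output with law $F(\cdot;x_t)$, and at the end it returns $\hat\theta_n$. The minimax MAE is

$$\mathcal E_n=\inf_{\text{procedures}}\ \sup_{\mathcal C}\ E\|\hat\theta_n-\theta^*\|.$$

We will compare it with

$$R_n=\int e_n,\qquad e_n(y)=M(y)^{1/3}\min\{G(y)/n,\ m(y)^2\}^{1/3}.\tag{2}$$

Throughout, $C$ is a positive constant that may change from line to line. It may depend on $d$, $\varphi$, $\Theta$, the envelopes, and the constants in the assumptions and the algorithm. It does not depend on the iteration, the budget or the particular model. We write $\asymp$ for equality up to such constants.

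## 3. Level-dependent CVaR gradient estimator

We first check that the gradient formula of Hu *et al.* (2025) holds without moments.

**Lemma 3.1.** *Under A1–A3, the limit (1) exists and, for $\theta\in\Theta$,*

$$\nabla\Phi(\theta)=\frac1{1-\varphi}\int_{q(\theta)}^\infty\nabla\bar F(y;\theta)\,dy.\tag{3}$$

*Moreover, on $\Theta$ the quantile $q$ is Lipschitz with constant $M(0)/\epsilon$, and $\|\nabla F(y;\theta)\|\le\sqrt d\,M(y)^{1/3}m(y)^{2/3}$.*

*Proof.* Let $g(u)=\min\{u/(1-\varphi),1\}$. For $T\ge1$,

$$\mathrm{CVaR}_\varphi(\min\{Y_\theta,T\})=\int_0^Tg(\bar F(y;\theta))\,dy.$$

The integrand is Lipschitz in $\theta$ with the integrable constant $M(y)/(1-\varphi)$, so the limit exists. By A3, for $y\ne q(\theta)$ the integrand is differentiable at $\theta$ with gradient $I\{y>q(\theta)\}\nabla\bar F(y;\theta)/(1-\varphi)$. Dominated convergence gives (3).

The Lipschitz bound follows from

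$$\epsilon|q(\theta)-q(\theta')|\le|F(q(\theta');\theta)-F(q(\theta');\theta')|\le M(0)\|\theta-\theta'\|.$$

The last claim is A2 when $M(y)\le G(y)$. Otherwise, a central difference with step $c\le1$ bounds each partial derivative by $G/(2c)+Mc^2/6$, and we take $c=(G/M)^{1/3}$. ■

Let $\mathcal F_k$ be the history before iteration $k$. A *design* consists of an $\mathcal F_k$-measurable probability density $p_k$ on $[0,\infty)$ and an $\mathcal F_k$-measurable function $c_k$ from $S_k=\{p_k>0\}$ to $(0,1]$.

At iteration $k$, draw a level $Z_k\sim p_k$ and an independent vector $\Delta_k$ uniform on $\{-1,1\}^d$. Run the simulator at $\theta_k$ and at $\theta_k\pm c_k(Z_k)\Delta_k$, obtaining $Y_k$ and $Y_k^\pm$. Given the current quantile estimate $q_k$, set

$$D_k=\frac{I\{Z_k>q_k\}}{(1-\varphi)\,p_k(Z_k)}\cdot\frac{I\{Y_k^+>Z_k\}-I\{Y_k^->Z_k\}}{2c_k(Z_k)}\,\Delta_k.\tag{4}$$

We also allow $p_k\equiv0$, in which case $D_k=0$. If $c_k$ is constant and $p_k$ is positive everywhere, averaging (4) over $Z_k$ gives back the SPCO estimator.

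Starting from $\theta_1\in\Theta$ and $q_1\in[0,1]$, LSPCO performs the projected updates

$$q_{k+1}=\Pi_{[0,1]}\big[q_k+\gamma_k(\varphi-I\{Y_k\le q_k\})\big],\qquad\theta_{k+1}=\Pi_\Theta[\theta_k-\beta_kD_k].\tag{5}$$

The step sizes are $\gamma_k=\gamma k^{-2/3}$ and $\beta_k=\beta/k$, with $\gamma>0$ and $\beta\ge1/\mu$. Our upper bounds allow any dependence among the three outputs of one iteration, including common random numbers.

A design enters the analysis through two quantities,

$$B_k=\int_{S_k}Mc_k^2+\int_{S_k^c}M^{1/3}m^{2/3},\qquad V_k=\int_{S_k}\frac{G}{c_k^2\,p_k}.$$

**Lemma 3.2.** *Let A1–A3 hold, let $V_k<\infty$, and put $\zeta_k=q_k-q(\theta_k)$. Then*

$$\|E[D_k|\mathcal F_k]-\nabla\Phi(\theta_k)\|\le C(|\zeta_k|+B_k),\qquad E[\|D_k\|^2|\mathcal F_k]\le CV_k,$$

*and $\|E[D_k|\mathcal F_k]\|\le C$.*

*Proof.* Given $Z_k=y$ and $\Delta_k$, the squared difference of the indicators in (4) has mean at most $2G(y)$. This gives the second-moment bound. Next,

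$$(1-\varphi)E[D_k|\mathcal F_k]=\int_{S_k\cap(q_k,\infty)}E_\Delta\Big[\frac{\bar F(y;\theta_k+c_k(y)\Delta)-\bar F(y;\theta_k-c_k(y)\Delta)}{2c_k(y)}\,\Delta\Big]dy.$$

By Taylor's theorem and $E[\Delta\Delta^T]=I$, the integrand is within $d^2M(y)c_k(y)^2/6$ of $\nabla\bar F(y;\theta_k)$. Lemma 3.1 bounds the contribution to (3) of the omitted levels $S_k^c$. Changing the lower limit from $q_k$ to $q(\theta_k)$ costs at most $M(0)|\zeta_k|$. The last claim holds because $B_k\le\int M$, $|\zeta_k|\le1$ and $\|\nabla\Phi\|\le\int M/(1-\varphi)$. ■

The lemma suggests a design. For given $S_k$ and $c_k$, the choice $p_k\propto\sqrt G/c_k$ minimizes $V_k$. The levels in $S_k$ then contribute $\int_{S_k}(Mc_k^2+\sqrt{G/k}/c_k)$ to $B_k+\sqrt{V_k/k}$, and the two terms can be balanced separately at each level. This leads to

$$S_k=\{y:G(y)/k\le m(y)^2\},\qquad c_k(y)=\Big(\frac{G(y)}{kM(y)^2}\Big)^{1/6},\qquad p_k\propto e_k\,I_{S_k},\tag{6}$$

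with $p_k\equiv0$ if $S_k$ has measure zero. Note that $c_k\le1$ on $S_k$.

## 4. Asymptotic properties of LSPCO

### 4.1. Convergence for a general design

Call a positive sequence $\{r_k\}$ *regular* if it is nonincreasing and $k^{1/3}r_k$ is nondecreasing. In this subsection we suppose that, for a regular sequence,

$$E[B_k^2]\le Cr_k^2,\qquad E[V_k]\le Ck\,r_k^2.\tag{7}$$

The moves of $\theta_k$ can be large, but they mostly cancel over the memory span of the quantile recursion. Using this cancellation, instead of bounding each move by its length, is what lets us pass the rate $k^{-2/7}$.

**Lemma 4.1.** *Under A1–A3 and (7), $E[\zeta_k^2]\le Cr_k^2$.*

*Proof.* Let $\ell=\lceil3/(\epsilon\gamma_k)\rceil$ and $i=k-\ell$. Take $k$ large enough that $i\ge k/2$ and $\epsilon\gamma_i\le1$. For $i\le t\le k$, regularity gives $r_t^2\le2r_k^2$. It also gives $k^{-2/3}\le Cr_k^2$.

Let $s_t=E\|\theta_t-\theta_i\|^2$ and $s=\max_{i\le t\le k}s_t$. Projection is nonexpansive, so Lemma 3.2 and (7) yield

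$$s_{t+1}\le s_t+C\beta_t\sqrt{s_t}+C\beta_t^2\,t\,r_t^2.$$

Summing gives $s\le C(\ell/k)(\sqrt s+r_k^2)$. Since $\ell/k\le Ck^{-1/3}$, it follows that $s\le Cr_k^2$.

Now let $\xi_t=q_t-q(\theta_i)$. By A2 and A3,

$$\xi_t\,(F(q_t;\theta_t)-\varphi)\ge\epsilon\xi_t^2-M(0)|\xi_t|\,\|\theta_t-\theta_i\|\ge\frac\epsilon2\xi_t^2-C\|\theta_t-\theta_i\|^2.$$

Squaring the first recursion in (5) therefore gives

$$E[\xi_{t+1}^2]\le(1-\epsilon\gamma_t)E[\xi_t^2]+C\gamma_ts+\gamma_t^2\le(1-\epsilon\gamma_t)E[\xi_t^2]+\epsilon\gamma_t\,Cr_k^2.$$

Because $\sum_{t=i}^{k-1}\epsilon\gamma_t\ge3$ and $\xi_i=\zeta_i$, we get $E[\xi_k^2]\le e^{-3}E[\zeta_i^2]+Cr_k^2$. As $q$ is Lipschitz,

$$E[\zeta_k^2]\le2E[\xi_k^2]+Cs\le\tfrac14E[\zeta_i^2]+Cr_k^2.$$

Thus $E[\zeta_k^2]/r_k^2\le\frac12E[\zeta_i^2]/r_i^2+C$ for all large $k$. Since $i<k$ and $|\zeta_k|\le1$, the ratio is bounded by induction. ■

**Proposition 4.2.** *Under A1–A4 and (7), $E\|\theta_k-\theta^*\|^2\le Cr_k^2$. If also $\sum_kr_k^2/k<\infty$, then $\theta_k\to\theta^*$ with probability one.*

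*Proof.* Put $\psi_k=\theta_k-\theta^*$. Strong convexity and the optimality of $\theta^*$ give $\psi_k^T\nabla\Phi(\theta_k)\ge\mu\|\psi_k\|^2$. By Lemma 3.2 and Young's inequality,

$$E[\|\psi_{k+1}\|^2|\mathcal F_k]\le(1-\mu\beta_k)\|\psi_k\|^2+C\beta_k(\zeta_k^2+B_k^2)+C\beta_k^2V_k.\tag{8}$$

Taking expectations and using $\mu\beta\ge1$, (7) and Lemma 4.1, we obtain

$$kE\|\psi_{k+1}\|^2\le(k-1)E\|\psi_k\|^2+Cr_k^2.$$

Regularity gives $\sum_{t\le k}r_t^2\le r_k^2\sum_{t\le k}(k/t)^{2/3}\le3kr_k^2$, which proves the first claim.

If $\sum r_k^2/k<\infty$, the last two terms of (8) have summable expectations. A nonnegative supermartingale perturbed by such terms converges almost surely (Robbins and Siegmund, 1971). The limit of $\|\psi_k\|^2$ is zero by the first claim. ■

### 4.2. Minimax rate of convergence

**Theorem 4.3.** *Under A1–A4, LSPCO with design (6) satisfies $E\|\theta_k-\theta^*\|^2\le CR_k^2$. In particular, $\mathcal E_n\le CR_n$, and $R_n\to0$.*

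*Proof.* By (2), $\{R_k\}$ is regular. It tends to zero by dominated convergence, since $e_k\le M$.

On $S_k$ we have $Mc_k^2=e_k$ and $G/c_k^2=ke_k^2$. Off $S_k$ we have $M^{1/3}m^{2/3}=e_k$. Hence

$$B_k=R_k,\qquad V_k=k\Big(\int_{S_k}e_k\Big)^2\le kR_k^2.$$

Apply Proposition 4.2, noting that $n$ runs allow $\lfloor n/3\rfloor$ iterations. ■

The converse needs some regularity of the envelopes.

**B1:** *At least one of the following holds:*

*(i) both $H=G$ and $H=M^2/G$ satisfy $\limsup_{y\to\infty}H(2y)/H(y)<1$;*

*(ii) $\int(GM)^{1/3}<\infty$.*

**Theorem 4.4.** *Let B1 hold. There is $\mu_0>0$, depending on $G$, $M$, $\Theta$ and $\varphi$, such that if $\mu\le\mu_0$ and $\epsilon\le1/2$, then $\mathcal E_n\ge R_n/C$ for all $n\geq 1$.*

We use the two-point method (Tsybakov, 2009, Chapter 2) in the following form. The Kullback–Leibler (KL) divergence between the laws of a procedure's history under two models is the expected sum of the divergences of its runs. If it is at most $1/2$, then under one of the models the MAE is at least a quarter of the distance between the two minimizers.

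Our two models differ at every dyadic output level, on a different spatial scale at each level. The effects on the minimizer add up over all levels, whereas a single run is informative about essentially one level.

*Proof.* Translate $\Theta$ so that $0$ is an interior point. Let $J=\{0,1,2,\dots\}$ if B1(i) holds, and $J=\{0,1\}$ otherwise. For $j\in J$, let $I_j=[2^j,2^{j+1})$, and let $G_j,M_j,m_j$ be the values of $G,M,m$ at $2^{j+1}$.

Take $z_j$ to be any of $G_j$, $m_j^2/G_j=\min\{G_j,M_j^2/G_j\}$ and $(M_j^2/G_j)^{1/3}$. Each sequence is finite or eventually decreases geometrically. Therefore

$$\sum_{i\ge j}z_i\le Cz_j,\qquad\text{and hence}\qquad\sum_{j:\,z_j\le t}z_j\le Ct\quad(t>0).\tag{9}$$

*Step 1: a family of models.* Choose $\kappa>0$ with $\kappa\sum_{i\ge j}G_i\le(1-\varphi)G_j/2$ for all $j\in J$. Let $F_0$ have density $\kappa G_j2^{-j}$ on $I_j$ for $j\in J$. Spread its remaining mass, which is at least $(1+\varphi)/2$, uniformly over $[0,1)$. With the tent function $\Lambda(u)=\max\{0,\min\{u-1,2-u\}\}$, define

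$$\bar F(y;\theta)=\bar F_0(y)+\sum_{j\in J}h_j(\theta)\Lambda(2^{-j}y),$$

where the $h_j$ are smooth functions satisfying, on $\Theta^+$,

$$|h_j|\le\kappa G_j/2,\qquad\|\nabla^ih_j\|\le M_j\quad(i=1,2,3).\tag{10}$$

On the two halves of $I_j$ the density is $2^{-j}(\kappa G_j\mp h_j)\ge2^{-j}\kappa G_j/2$, so this defines a distribution. For $y\in I_j$ we have $\bar F(y;\theta)\le\bar F_0(2^j)\le G_j\le G(y)$ and $M_j\le M(y)$. Thus A1 and A2 hold. A3 holds because nothing changes on $[0,1]$. Since $\int\Lambda=1/4$,

$$4(1-\varphi)\Phi(\theta)=\text{const}+\sum_{j\in J}2^jh_j(\theta).\tag{11}$$

Fix $h_0(\theta)=\nu\|\theta\|^2/2$, with $\nu>0$ small enough for (10).

*Step 2: the two models.* Let $\omega$ be a smooth odd function supported in $[-1,1]$, with $\omega'(0)>0$ and $|\omega^{(i)}|\le1$ for $0\le i\le3$. Write $\theta^{(1)}$ for the first coordinate of $\theta$. For $j\ge1$, put

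$$\sigma_j=\Big(\frac{\min\{G_j/n,\,m_j^2\}}{M_j^2}\Big)^{1/6}\le1,\qquad h_j^\pm(\theta)=\pm\eta\,M_j\sigma_j^3\,\omega(\theta^{(1)}/\sigma_j).$$

Here $\eta>0$ is a small constant, independent of $n$, and $C$ below does not depend on $\eta$. Since $M_j\sigma_j^3\le m_j\le G_j$, (10) holds for $\eta\le\min\{1,\kappa/2\}$.

The terms $j\ge1$ of (11) have total Hessian norm at most $\eta\sum_j2^jM_j\le\eta\int M$. For small $\eta$, the Hessian of (11) thus lies between $\nu I/2$ and $3\nu I/2$. So A4 holds for $\mu\le\mu_0=\nu/(8(1-\varphi))$.

The gradient of (11) at zero lies along the first axis and equals $\pm\eta\omega'(0)\Sigma$ there, where

$$\Sigma=\sum_{j\in J,\,j\ge1}2^jM_j\sigma_j^2=\sum_{j\in J,\,j\ge1}2^je_n(2^{j+1})\le\int M.$$

The unconstrained minimizers of (11) therefore lie on the first axis, on opposite sides of zero. Their distances from zero are between $2/3$ and $2$ times $\eta\omega'(0)\Sigma/\nu$. For small $\eta$ they belong to $\Theta$.

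We claim that $R_n\le C\Sigma$. First, $\Sigma\ge2e_n(4)\ge2e_1(4)n^{-1/3}$. Under B1(ii) this suffices, because $R_n\le n^{-1/3}\int(GM)^{1/3}$. Under B1(i), monotonicity of $e_n$ gives $\int_4^\infty e_n\le2\Sigma$, while $\int_0^4e_n\le4(M(0)/n)^{1/3}$. The claim follows.

*Step 3: the information in one run.* The KL divergence of a run at $x$ is at most its $\chi^2$ divergence, which is at most

$$\frac8\kappa\sum_{j\ge1}\frac{h_j^+(x)^2}{G_j}=\frac{8\eta^2}\kappa\sum_{j\ge1}\min\Big\{\frac1n,\frac{m_j^2}{G_j}\Big\}\,\omega(x^{(1)}/\sigma_j)^2.$$

By (9), the indices with $m_j^2/G_j\le1/n$ contribute at most $C/n$ to the last sum. For the other indices, $\sigma_j^{-2}=(nM_j^2/G_j)^{1/3}$. Since $\omega(u)^2\le u^2I\{|u|\le1\}$, they contribute at most

$$\frac1n\sum_jv_j\,I\{v_j\le1\},\qquad v_j=(x^{(1)})^2\,n^{1/3}(M_j^2/G_j)^{1/3}.$$

This is also at most $C/n$ by (9), uniformly in $x$.

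The divergence of $n$ runs is therefore at most $C\eta^2$. Fix $\eta$ so that this is at most $1/2$, and apply the two-point bound. ■

**Corollary 4.5.** *Under the conditions of Theorem 4.4, $\mathcal E_n\asymp R_n$. Moreover, $\mathcal E_n=O(n^{-1/3})$ if and only if $\int(GM)^{1/3}<\infty$.*

*Proof.* Combine the two theorems. By monotone convergence, $n^{1/3}R_n$ increases to $\int(GM)^{1/3}$. ■

### 4.3. Unknown tails

Design (6) uses the envelopes. For tails of scale type they can be replaced by data that the algorithm already collects. Let $w(y)=\min\{1,y^{-2}\}$.

**B2:** *There are $L,\delta>0$ such that $M=LG$, and $\bar F(y;\theta)+w(y)\ge\delta G(y)$ for all $y\ge0$ and $\theta\in\Theta$.*

B2 says that the decision changes the tail by at most a constant factor, unless the tail is light. It covers smooth location-scale families of Student distributions with $a>1$ degrees of freedom, taking $G\asymp\min\{1,y^{-a}\}$. It also covers normal families, taking $G\asymp w$.

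Define

$$N_k(y)=kw(y)+\#\{t<k:Y_t>y\},\qquad S_k=\{N_k\ge1\},\qquad c_k=N_k^{-1/6},\qquad p_k\propto N_k^{2/3}I_{S_k}.\tag{12}$$

This design involves none of $G$, $L$ and $\delta$.

**Theorem 4.6.** *Under A1–A4 and B2, LSPCO with design (12) satisfies $E\|\theta_k-\theta^*\|^2\le CR_k^2$.*

*Proof.* Since $M=LG$, we have $R_k\asymp\int G\min\{1,(kG)^{-1/3}\}$.

Given $\mathcal F_t$, the variable $U_t=\bar F(Y_t;\theta_t)$ is uniform on $(0,1)$, so the $U_t$ are independent. Let $\underline G=\max\{\delta G-w,0\}$, and set

$$K^-(y)=\#\{t<k:U_t<\underline G(y)\},\qquad K^+(y)=\#\{t<k:U_t\le G(y)\}.$$

By A1 and B2, $kw+K^-\le N_k\le kw+K^+$. Define

$$X=\int G\,(1+kw+K^-)^{-1/3},\qquad W=4k^{2/3}+\int(K^+)^{2/3}.$$

As $\int w^{2/3}=4$, we have $\int N_k^{2/3}\le W$. Hence

$$B_k\le L\int G\max\{1,N_k\}^{-1/3}\le2LX,\qquad V_k=\int_{S_k}N_k^{2/3}\int_{S_k}GN_k^{-1/3}\le2WX.$$

The count $K^-$ is binomial with parameters $k-1$ and $\underline G$, so $E[(1+K^-)^{-1}]\le1/(k\underline G)$. Since $\max\{\underline G,w\}\ge\delta G/2$,

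$$E[(1+kw+K^-)^{-1}]\le\min\{1,2/(\delta kG)\}.$$

The inequalities of Minkowski and Jensen now give $(E[X^2])^{1/2}\le CR_k$.

Because $K^+$ is an integer with mean at most $kG$, we have $E[(K^+)^{2/3}]\le\min\{kG,(kG)^{2/3}\}$. Together with $R_k\ge R_1k^{-1/3}$, this gives $E[W]\le CkR_k$.

The variable $W$ may have infinite variance, so the Cauchy–Schwarz inequality is not available for $E[WX]$. However, $X$ is bounded and nondecreasing in each $U_t$, while $W$ is nonincreasing in each $U_t$. Oppositely monotone functions of independent variables have nonpositive covariance (Harris, 1960). Therefore

$$E[WX]\le E[W]\,E[X]\le CkR_k^2.$$

Thus (7) holds with $r_k=R_k$, and Proposition 4.2 applies. ■

## 5. Power-law tails

In this section,

$$G(y)=\min\{1,Ay^{-a}\},\qquad M(y)=L\min\{1,y^{-1-b}\},\tag{13}$$

with $A\ge1$ and $L,a,b>0$. For lower bounds, $\epsilon$ and $\mu$ are as in Theorem 4.4.

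### 5.1. Rates and examples

**Corollary 5.1.** *For the envelopes (13) and $n\ge2$,*

$$\mathcal E_n\asymp\begin{cases}n^{-1/3},&a+b>2,\\ n^{-1/3}\log n,&a+b=2,\\ n^{-b/(2-a+2b)},&a+b<2,\ b\ge a-1,\\ n^{-(2a+b-2)/(3a)},&a+b<2,\ b<a-1.\end{cases}$$

*In every case LSPCO with design (6) attains this rate and converges with probability one.*

*Proof.* B1(i) holds if $a<2+2b$, and B1(ii) holds otherwise. With $s=\max\{a,1+b\}$, we have for $y\ge1$

$$e_n(y)\asymp\min\{n^{-1/3}y^{-(1+a+b)/3},\ y^{-(1+b+2s)/3}\}.$$

The two terms cross at $T=n^{1/(2s-a)}$, and the integral beyond $T$ has order $n^{-1/3}T^{(2-a-b)/3}$. The integral up to $T$ has order $n^{-1/3}$ times $1$, $\log n$ or $T^{(2-a-b)/3}$, according as $a+b$ is above, equal to or below $2$. Substitute for $T$, and apply Corollary 4.5 and Proposition 4.2. ■

*Finite variance.* A bounded second moment permits $a=2$. The rate is then $n^{-1/3}$ for every $b>0$, compared with the bound $n^{-2/7}$ of Hu *et al.* (2025).

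*Scale families.* If $\theta$ changes the scale of a Pareto-type tail with index $a>1$, then $b=a-1$. The minimax rate is $n^{-1/3}$ for $a>3/2$, $n^{-1/3}\log n$ for $a=3/2$, and $n^{-(a-1)/a}$ for $a<3/2$. The last exponent is the one known for estimating a single mean with $a$ moments (Devroye *et al.*, 2016). Up to a logarithm at $a=3/2$, the difficulties caused by the black box and by the tail therefore do not compound: the rate is the slower of the two. Under B2, design (12) attains it without knowing $a$.

*The Cauchy test problem.* The first test function of Hu *et al.* (2025) is $Y_\theta=u(\theta)+X$, with $u$ a strongly convex quadratic and $X$ standard Cauchy. After a change of output units, A1–A4 hold with $a=b=1$, and (3) shows that $\Phi$ is $u$ plus a constant. LSPCO therefore has MAE $O(n^{-1/3}\log n)$ on the untruncated problem, although its CVaR is infinite at every $\theta$. Over the class with these envelopes, the logarithm cannot be removed.

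### 5.2. Necessity of large perturbations

One might hope to match these rates by clipping the outputs in SPCO and keeping its small perturbations. To examine this, define the *exploration cost* of a procedure as

$$Q_n=\sup_{\mathcal C}E\sum_{t=1}^n\|x_t-\theta^*\|^2.$$

The classical choice $c_k=k^{-1/6}$ corresponds to $Q_n\asymp n^{2/3}$. The lower bound below adapts the observation of Shamir (2013) that runs near the optimum carry little information.

**Theorem 5.2.** *In (13), let $a<2$ and $b\ge a-1$, and put $\lambda=2-a+2b$.*

*(i) Every procedure has worst-case MAE at least $(1+Q_n)^{-b/\lambda}/C$. Hence an MAE of $O(n^{-\rho})$, $\rho>0$, requires $Q_n$ of order at least $n^{\rho\lambda/b}$.*

*(ii) If $b/(\lambda+2b)\le\rho<\min\{1/3,\,b/\lambda\}$, there is a design for which LSPCO has MAE $O(n^{-\rho})$ and $Q_n=O(n^{\rho\lambda/b})$.*

*Proof.* (i) Use Step 1 of the proof of Theorem 4.4. In the first model, let $h_j=0$ for all $j\ge1$, so that $\theta^*=0$. In the second, change one of these functions to $h_j(\theta)=\eta M_j\omega(\theta^{(1)})$. Since $M_j\le LG_j$, both models belong to $\mathcal C$ for small $\eta$. As in Step 2, their minimizers are at least $\eta2^{-jb}/C$ apart.

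The divergence of a run at $x$, from the first model to the second, is at most

$$2h_j(x)^2/(\kappa G_j)\le C\eta^22^{-j\lambda}\|x\|^2.$$

The total is thus at most $C\eta^22^{-j\lambda}Q_n$. Take the smallest $j\ge1$ with $2^{j\lambda}\ge1+Q_n$, fix $\eta$ small, and apply the two-point bound.

(ii) Since $\rho<b/\max\{\lambda,3b\}$, we can choose $\alpha\ge0$ with

$$2\alpha<\min\{b,2-a\},\qquad\rho(\lambda+b-2\alpha)\le b.$$

Let $T=k^{\rho/b}$, $\bar c^{\,2}=k^{\rho\lambda/b-1}\le1$ and $\langle y\rangle=\max\{1,y\}$. On $S_k=[0,T]$, set

$$c_k(y)=\bar c\,(\langle y\rangle/T)^\alpha,\qquad p_k(y)\propto\langle y\rangle^{-a/2-\alpha}.$$

Direct integration gives

$$B_k\le C(\bar c^{\,2}T^{-2\alpha}+T^{-b})\le Ck^{-\rho},\qquad V_k\le CT^{2-a}/\bar c^{\,2}=Ck^{1-2\rho}.$$

Proposition 4.2 applies with $r_k=k^{-\rho}$. The runs of iteration $k$ have mean squared distance at most $C(k^{-2\rho}+\bar c^{\,2})$ from $\theta^*$. This is at most $C\bar c^{\,2}$, because $\rho\ge b/(\lambda+2b)$. Summing over $k$ completes the proof. ■

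Consider now any method that samples at $\theta_k$ and $\theta_k\pm c_k\Delta_k$ with a single size $c_k$. Suppose its root mean squared error is $O(k^{-\rho})$ uniformly over $\mathcal C$, and that it keeps $c_k^2=O(k^{-\rho})$, as the usual bias bound requires. Then $Q_n=O(n^{1-\rho})$, and part (i) forces

$$\rho\le\frac b{2-a+3b},$$

however the outputs are clipped or otherwise processed. This is strictly below the minimax exponent throughout the range of Theorem 5.2. For the Cauchy envelopes, and for scale families with $a=3/2$, it equals $1/4$, while the minimax exponent is $1/3$.

## 6. Conclusions

For strongly convex CVaR objectives with smooth output distributions, we have expressed the minimax error of black-box optimization as one integral of a tail envelope and a sensitivity envelope. The formula shows that infinite variance need not slow the search, and that even an infinite CVaR may cost only a logarithmic factor. The price is paid in exploration: high output levels must be probed with large perturbations.

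The results have limits. We have not tracked the dependence of the constants on $d$ or $\varphi$, and we report no simulation experiments. The lower bounds concern independent runs, and common random numbers may help when sample paths are regular. Adaptation to unknown envelopes is proved only under B2. Adaptation when $M$ and $G$ decay at different unknown rates remains open.
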